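\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Jac}{\mathsf{Jac}}

\title{A Data-Rate Theorem for Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many rounds a multi-agent system needs to solve a smooth nonconvex problem to high accuracy when each agent broadcasts a fixed number of bits per round. Let the global cost on $\R^d$ have a Lipschitz gradient and bounded minimizers, and let each local cost contain an arbitrarily small random linear term. We show that $(1+o(1))(d/\rho^*)\log_2(1/\epsilon)$ rounds are necessary and sufficient for all agents to locate the global minimizer within $\epsilon$. Here $\rho^*$ is the value of an explicit linear program on the directed communication graph. The upper bound is uniform over all such costs, and the lower bound holds for each of them and for every algorithm. A power of $1/\epsilon$ rounds is required if the random term is removed or if the gradient is only H\"older continuous. Under the Polyak--\L{}ojasiewicz condition with a Lipschitz Hessian, no random term is needed and the rank of the Hessian replaces $d$. With $T$ stochastic gradients at each of $n$ agents, the squared gradient norm asymptotically reaches the level $\sigma^2/(nT)$ in $\OO(\log T)$ rounds, again with the optimal leading constant.
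\end{abstract}

\section{Introduction}

Networks of agents that minimize a sum of private costs arise in learning, estimation, and control. Their links carry finitely many bits, which has motivated algorithms with compressed messages. Koloskova \textit{et al.}~\cite{koloskova} analyzed compressed decentralized stochastic gradient descent (SGD) for nonconvex costs. Yi \textit{et al.}~\cite{yi} obtained linear convergence when the global cost satisfies the Polyak--\L{}ojasiewicz (P--\L) condition. Xie \textit{et al.}~\cite{xie}, whose paper is the starting point of this one, proposed the compressed primal--dual method CP-SGD. It attains the linear speedup rate $\OO(1/\sqrt{nT})$ with no bound on the dissimilarity of the local gradients. Under the P--\L{} condition it converges linearly up to a noise floor, even with biased gradients. Later methods include~\cite{sarkar,alghunaim}. These guarantees concern particular algorithms, and they leave open how fast the error can decay per transmitted bit. In networked control, the analogous question is answered exactly by the data-rate theorem~\cite{tatikonda}.

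The known limits for optimization give only the order of the cost or restrict the algorithm. Tsitsiklis and Luo~\cite{tsitsiklis} and Alistarh and Korhonen~\cite{alistarh} proved that $\Omega(d\log(1/\epsilon))$ bits per agent are needed. This is tight up to a constant for well-conditioned strongly convex costs. Alimisis \textit{et al.}~\cite{alimisis} reduced the dependence on the condition number with quantized Newton-type methods. Lin \textit{et al.}~\cite{lin} found the best contraction factor within a class of quantized gradient methods for one worker and a strongly convex cost in high dimension, and left the case of several workers open. Tyurin~\cite{tyurin} studied worst-case time complexities of nonconvex stochastic optimization under bandwidth limits, within a specified class of protocols.

More is known about linear tasks. Li \textit{et al.}~\cite{li} showed that one bit per message suffices for exponentially fast consensus. Zhou and Sun~\cite{zhou} bounded the rate at which all nodes can compute a sum over point-to-point links, using schemes that first aggregate and then disseminate; see also~\cite{ballan}. Courtade and Wesel~\cite{courtade} solved the dissemination problem for local broadcasts. A nonconvex problem cannot simply be linearized and reduced to these tasks. A Lipschitz gradient may be far from linear at any scale, and a deeper minimum may be hidden at that scale.

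In this paper, we determine the leading term of the cost of nonconvex optimization, including its constant, on every strongly connected directed graph. The contributions are as follows.
\begin{enumerate}
\item We propose a Compressed Verified Newton (CVN) algorithm. In the setting of smoothed analysis~\cite{spielman}, it finds the \emph{global} minimizer in $(1+o(1))(d/\rho^*)\log(1/\epsilon)$ rounds, uniformly over costs with a Lipschitz gradient (Theorem~\ref{th:upper}). Neither convexity nor a continuous Hessian is assumed, and the local costs need only be differentiable.
\item We prove that no algorithm is faster, for any given costs, even if it only seeks a stationary point and succeeds with small probability (Theorem~\ref{th:lower} and Corollary~\ref{cor}). We also show that neither the perturbation nor the Lipschitz continuity of the gradient can be dropped (Proposition~\ref{prop}).
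\item Under the P--\L{} condition with a Lipschitz Hessian, we remove the perturbation and show that the optimal constant is $r/\rho^*$, where $r$ bounds the rank of the Hessian at the minimizers (Theorem~\ref{th:pl}).
\item For stochastic gradients with variance $\sigma^2$ and bias $\zeta$, we reach the error level $\zeta^2+\sigma^2/(nT)$ with an asymptotically minimal number of rounds (Theorem~\ref{th:noise}).
\end{enumerate}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:alg} presents the algorithms and results, Section~\ref{sec:ex} evaluates $\rho^*$ on several graphs, and Section~\ref{sec:con} concludes. The proofs are in Appendices~\ref{app:lem}--\ref{app:noise}.

\emph{Notations}: Logarithms have base $2$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. The closed ball with center $x$ and radius $t$ is $\B(x,t)$, and $e_1,\dots,e_d$ is the standard basis. For vectors $u_i$ held by the agents, $\bar u=\frac1n\sum_iu_i$. For $p\in\R^n$ and a set $B$ of agents, $p(B)=\sum_{i\in B}p_i$.

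\section{Preliminaries and Problem Formulation}\label{sec:setup}

\subsection{Distributed Optimization}
Each of $n\ge2$ agents has a private cost $F_i(x)=f_i(x)-a_i^\top x$, where $a_i\in\R^d$ is a small perturbation. With $f=\frac1n\sum_if_i$, the problem is
\begin{align}\label{problem}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nF_i(x)=f(x)-\bar a^\top x .
\end{align}
Every agent must output an estimate $x_i$ of the solution. The perturbation $a=(a_1,\dots,a_n)$ is part of the input, so accuracy always refers to $F$. The minimum value is denoted by $F^*$.

\subsection{Graph Theory}
The agents are the vertices $\V=\{1,\dots,n\}$ of a directed graph. In each round, agent $i$ broadcasts one word of $b_i\ge1$ bits to all its out-neighbors. Its messages and output may be any measurable functions of its cost, its private randomness, a common random seed, and the words it has received. The graph, the integers $b_i$, and the constants in the assumptions are known to all agents.

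For a nonempty set $B\subseteq\V$, let $\partial B$ be the set of agents outside $B$ that have an out-neighbor in $B$. Let $B^\circ=\V\setminus(B\cup\partial B)$ be the remaining agents, whom nobody in $B$ hears. We define $\rho^*$ as the largest $\rho$ for which some $p\in\R^n$ satisfies
\begin{align}\label{lp}
p\ge0,\qquad p(\V)=\rho\le\min_ib_i,\qquad p(B^\circ)\le\sum_{i\in\partial B}(b_i-\rho)\quad\text{for all nonempty }B\subseteq\V .
\end{align}
One may think of $p_i$ as the share of the digits of a sum that agent $i$ computes first.

\subsection{Assumptions}
\begin{assumption}\label{as:graph}
The graph is strongly connected.
\end{assumption}
Then $\partial B\ne\emptyset$ for every nonempty $B\ne\V$, so \eqref{lp} gives
\begin{align}\label{factor2}
\tfrac12\min_ib_i\le\rho^*\le\min_ib_i .
\end{align}
\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.
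\end{assumption}
\begin{assumption}\label{as:tilt}
The $a_i$ are independent and uniform on $[0,\tau]^d$ for some $\tau>0$. For every value of $a$, the cost $F$ has a global minimizer $x^*$ in $\B(0,R)$.
\end{assumption}
\begin{remark}
Assumption~\ref{as:smooth} is weaker than the smoothness of every local cost used in~\cite{xie,yi}. In Assumption~\ref{as:tilt}, $\tau$ may be arbitrarily small, and a suitable $R$ exists whenever $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The number of local minima is not restricted.
\end{remark}
The next assumption is an alternative to Assumption~\ref{as:tilt}.
\begin{assumption}\label{as:pl}
We have $a=0$, the cost $F=f$ attains its minimum, and $F(0)-F^*\le\Delta$. For some $\nu\in(0,L]$, the P--\L{} inequality $\frac12\|\nabla F(x)\|^2\ge\nu(F(x)-F^*)$ holds on $\R^d$. The Hessian of $F$ is $L_2$-Lipschitz and has rank at most $r$ at every minimizer, where $1\le r\le d$.
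\end{assumption}
Gradients are exact except in Theorem~\ref{th:noise}, which uses the following oracle.
\begin{assumption}\label{as:noise}
The $k$-th query of agent $i$ returns $g_i(x,\xi_{i,k})$. The $\xi_{i,k}$ are independent of each other and of all other randomness, and for all $x$, $i$, and $k$,
\[
\E\|g_i(x,\xi_{i,k})-\nabla F_i(x)\|^2\le\sigma^2,\qquad\|\E g_i(x,\xi_{i,k})-\nabla F_i(x)\|\le\zeta .
\]
\end{assumption}

\subsection{Compression Method}
Fix $\rho\in(0,\rho^*)$. By Lemma~\ref{lem:sum} in Appendix~\ref{app:lem}, the agents can add $m$-bit integers in $m/\rho+\OO(1)$ rounds. We build two operations on this, and each returns the same result to all agents.
\begin{itemize}
\item \emph{Modular averaging} $\Avg(u_i;\Gamma,h)$, for $u_i\in\R^s$ with $s\le d$ and $0<h\le\Gamma$. Let $m=\lceil\log(6n\sqrt s\,\Gamma/h)\rceil$. Agent $i$ rounds $\sqrt s\,u_i/h$ to a nearest integer vector and reduces it modulo $2^m$. The agents add these vectors, reduce the sum into $[-2^{m-1},2^{m-1})^s$, and multiply it by $h/(n\sqrt s)$. This takes $(s/\rho)\log(\Gamma/h)+\OO(1)$ rounds.
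\item \emph{Smallness test} $\Test(v_i)$, for $v_i\in\R^D$. A fresh vector $c$, uniform on $[0,1]^D$, is drawn from the common seed. Agent $i$ rounds $32c^\top v_i$ to a nearest integer and reduces it modulo $32n$. The test accepts if the sum, divided by $32n$, is within $1/16$ of an integer. This takes $\OO(1)$ rounds, whatever $D$ is.
\end{itemize}
Computing sums from residues goes back to K\"orner and Marton~\cite{korner}, and a related modular quantizer was used for decentralized SGD in~\cite{moniqua}. The test is a real-valued form of fingerprinting~\cite{kushilevitz}.

\section{Compressed Verified Newton Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
The agents maintain a common point $y$ and a radius $\Gamma$, with the aim that $\|y-x^*\|\le\Gamma$. Given an accuracy $\epsilon$ and a failure probability $\delta\in(0,1)$, set
\begin{align}\label{param}
\ell=\Big\lceil\log\frac R\epsilon\Big\rceil,\quad J=\lceil\ell^{1/(3d+8)}\rceil,\quad K=\Big\lceil\frac J{\log J}\Big\rceil+2,\quad\mu=\min\Big\{L,\frac{\tau\delta}{24d^2nR}\Big\},\quad\theta=\frac\mu{32L}.
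\end{align}
Let $\mathcal Z\subset\B(0,1)$ be a finite $\theta$-net of the unit ball. Let $\Jac(y,\Gamma,h)$ be the matrix whose $l$-th column is
\[
\Avg\big(\Gamma^{-1}(\nabla F_i(y+\Gamma e_l)-\nabla F_i(y));\,L,\,Lh\big).
\]

Each epoch divides $\Gamma$ by $2^J$. It first tries Newton steps with a frozen matrix $\hat H$. Starting from $y_0=y$, and with $\Gamma_k=\Gamma J^{-k}$, these are
\begin{align}\label{newton}
y_{k+1}=y_k-\hat H^{-1}\Avg\big(\nabla F_i(y_k);\,L\Gamma_k,\,\mu\Gamma_{k+1}/4\big),\qquad0\le k<K .
\end{align}
These steps may fail or approach a wrong stationary point. To detect this, agent $i$ stacks into one vector $v_i$ the blocks
\begin{align}\label{testvec}
\frac{8\sqrt d}\mu\Big(\frac{\nabla F_i(y_K+tz)}t-\hat Hz\Big),\qquad z\in\mathcal Z,\quad t\in\{4\Gamma,2\Gamma,\dots,2^{1-J}\Gamma\}.
\end{align}
If $\bar v$ is small, then no stationary point lies at a distance in $(2^{-J}\Gamma,4\Gamma]$ from $y_K$. One test therefore examines all scales of the epoch.

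If the attempt is rejected, the agents use \emph{search steps}. With $Q=\lceil1/\theta\rceil$, a search step computes
\begin{align}\label{search}
\Avg\Big(\frac1Q\sum_{l=1}^Qz^\top\nabla F_i\big(y+\tfrac lQ\Gamma z\big);\,2L\Gamma,\,\mu\Gamma/64\Big)
\end{align}
for each $z\in\mathcal Z$. It selects the first $z$ with the smallest value and replaces $(y,\Gamma)$ by $(y+\Gamma z,\Gamma/2)$. Search steps cost many more bits per digit of accuracy, and the analysis shows that few epochs need them.

\begin{algorithm}
\caption{CVN Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, $\delta$, and the parameters \eqref{param}.
\STATE \textbf{Initialization:} $y=0$ and $\Gamma=R$ at every agent.
\FOR{$e=0,1,\dots,\lceil\ell/J\rceil-1$}
\STATE Compute $\hat H=\Jac(y,\Gamma,J^{-2})$.
\STATE If $\sigma_{\min}(\hat H)\ge\mu/2$, compute $y_K$ by \eqref{newton}.
\STATE If moreover $\|y_K-y\|\le2\Gamma$, run $\Test(v_i)$ on \eqref{testvec} independently $\lceil2\log\ell\rceil$ times.
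\IF{the tests were run and all accepted}
\STATE Replace $(y,\Gamma)$ by $(y_K,2^{-J}\Gamma)$.
\ELSE
\STATE Perform $J$ search steps.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $x_i=y$.
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:pl}, we use a deterministic variant, called CVN-PL, with no tests or searches. Let $\ell=\lceil\log(1/\epsilon)\rceil$, $M=\lceil\sqrt\ell\rceil$, $\Gamma=4^{-M}$, and $\Delta_k=\Delta(1-\nu/(2L))^k$. Starting from $z_0=0$, the agents iterate
\begin{align}\label{gd}
z_{k+1}=z_k-L^{-1}\Avg\big(\nabla F_i(z_k);\,\sqrt{2L\Delta_k},\,\sqrt{\nu\Delta_k}\big)
\end{align}
until $2L\Delta_k\le\Gamma^2$. They then set $y_0=z_k$ and $\hat H=\Jac(y_0,\Gamma,\Gamma)$. Let the columns of $U$ be the left singular vectors of $\hat H$ with singular values at least $\nu/2$, and let $\hat H^+$ be the pseudoinverse of $UU^\top\hat H$. With $\Gamma_k=\Gamma2^{-Mk}$ and $h_k=\Gamma_{k+1}/2$, they iterate
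\begin{align}\label{newtonpl}
y_{k+1}=y_k-\hat H^+U\,\Avg\big(U^\top\nabla F_i(y_k);\,\Gamma_k,\,h_k\big)
\end{align}
and output $y_k$ once $\Gamma_k\le\epsilon$.

\subsection{Convergence Analysis of CVN}
We begin with general smooth nonconvex costs.

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:graph}--\ref{as:tilt} hold, and let $\rho\in(0,\rho^*)$ and $\delta\in(0,1)$. There is a set $\mathcal A$ with $\PP(a\in\mathcal A)\ge1-\delta$ such that the following holds for all $a\in\mathcal A$ and $\epsilon\le\epsilon_0$. With probability at least $1-1/\ell$ over the seed, Algorithm~\ref{alg} ends within
\begin{align}\label{rounds}
\frac d\rho\,\ell+\OO\Big(\frac\ell{\log\ell}\Big)
\end{align}
rounds, and its output satisfies $\|y-x^*\|\le\epsilon$ and $F(y)-F^*\le L\epsilon^2/2$. The number $\epsilon_0>0$ and the hidden constant depend only on the network and on $d,L,R,\tau,\rho,\delta$.
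\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The converse holds even if all agents know $f_1,\dots,f_n$ in advance.

\begin{theorem}\label{th:lower}
Suppose Assumption~\ref{as:graph} holds, and fix any differentiable $f_1,\dots,f_n$ and $1\le s\le d$. Let the $a_i$ be independent and uniform on $[0,\tau]^s\times\{0\}^{d-s}$. If an algorithm with $N$ rounds achieves $\max_i\|\nabla F(x_i)\|\le\epsilon$ with probability at least $q>0$, then
\begin{align}\label{lower}
N\ge\frac s{\rho^*}\log\frac\tau{6n\epsilon}-\Big(n+\frac2{\rho^*}\Big)\log\frac{2^n+3n}q .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $s=d$ and $\delta<1-q$, and let $\rho$ tend to $\rho^*$. Since $\|\nabla F(x)\|\le L\|x-x^*\|$, we obtain the data-rate theorem.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:graph}--\ref{as:tilt} hold, and fix $q\in(0,1)$. Let $N(\epsilon)$ be the least number of rounds in which some algorithm brings all agents within $\epsilon$ of a global minimizer with probability at least $q$. Then
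\begin{align}\label{limit}
\lim_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}=\frac d{\rho^*}.
\end{align}
The limit is the same whether the algorithm is designed for given $f_1,\dots,f_n$ or must serve all costs with the same $L$ and $R$. It is also the same if the goal is only $\max_i\|\nabla F(x_i)\|\le\epsilon$.
\end{corollary}

\begin{remark}
The costs $f_i(x)=\|x\|^2/2$ turn \eqref{problem} into average consensus. To leading order, global minimization of any smooth cost therefore takes exactly as many rounds as averaging. Conditioning and heterogeneity do not appear in \eqref{limit}, and by \eqref{factor2} the topology changes the limit by at most a factor of two.
\end{remark}

Both hypotheses on the costs are needed.

\begin{proposition}\label{prop}
Let $n=2$ and $d=b_1=b_2=1$, and let $L$ and $R$ be large enough absolute constants. Consider algorithms that, for all admissible costs, locate a global minimizer within $\epsilon$ with probability at least $2/3$.
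\begin{enumerate}
\item If $\tau=0$ in Assumption~\ref{as:tilt}, they need $\Omega(1/\epsilon)$ rounds.
\item If $\tau\in(0,1]$ and Assumption~\ref{as:smooth} is relaxed to $|f'(x)-f'(y)|\le L(|x-y|+|x-y|^\alpha)$ for some $\alpha\in(0,1)$, they need $\Omega(\epsilon^{-(1-\alpha)/2})$ rounds.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

We next turn to the P--\L{} condition, under which the minimizers need not be isolated.

\begin{theorem}\label{th:pl}
Suppose Assumptions~\ref{as:graph}, \ref{as:smooth}, and~\ref{as:pl} hold, and let $\rho\in(0,\rho^*)$. For $\epsilon\le\epsilon_0$, CVN-PL ends within $(r/\rho)\ell+\OO(\sqrt\ell)$ rounds, and its output $y$ satisfies $\|\nabla F(y)\|\le\epsilon$ and $F(y)-F^*\le\epsilon^2/(2\nu)$. Here $\epsilon_0$ and the hidden constant depend only on the network and on $d,L,L_2,\nu,\Delta,\rho$. Conversely, any algorithm that achieves $\max_i\|\nabla F(x_i)\|\le\epsilon$ on this class with a fixed positive probability needs $(r/\rho^*)\ell-\OO(1)$ rounds.
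\end{theorem}
\begin{proof}
See Appendix~\ref{app:pl}.
\end{proof}

\begin{remark}
In terms of linear convergence, the best optimality gap after $N$ rounds is $2^{-(2\rho^*/r+o(1))N}$ on this class. The linear rate proved for CP-SGD in~\cite{xie} deteriorates with $L/\nu$ and with the Laplacian spectrum. The optimal exponent involves neither, and it does not involve $d$.
\end{remark}

Finally, we allow stochastic and biased gradients. An agent may draw several samples between two rounds.

\begin{theorem}\label{th:noise}
Suppose Assumption~\ref{as:noise} holds. Consider either the setting of Theorem~\ref{th:upper} with a fixed $a\in\mathcal A$ and $s=d$, or that of Theorem~\ref{th:pl} with $s=r$. Fix the costs, $\sigma>0$, and $\gamma\in(0,1/2)$, and let $\eta=(\zeta^2+\sigma^2/(nT))^{1/2}$ tend to $0$. There is an algorithm with at most $T$ samples per agent and $(1+o(1))(s/\rho)\log(1/\eta)$ rounds whose common output $y$ satisfies
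\begin{align}\label{noise}
\E\big[\|\nabla F(y)\|^2\,\mathbf 1_E\big]\le\frac{1+o(1)}{1-2\gamma}\Big(\zeta^2+\frac{\sigma^2}{nT}\Big)
\end{align}
for an event $E$ with $\PP(E)\to1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{remark}
For $\zeta=0$ and small $\gamma$, the right-hand side of \eqref{noise} approaches the variance bound for the mean of all $nT$ samples. Linear speedup is thus obtained in about $(s/(2\rho^*))\log T$ rounds. Theorem~\ref{th:lower} shows that this number cannot be reduced on either class, even for an error $\OO(1/T)$. Theorem~\ref{th:noise} concerns a fixed problem and an event of high probability, so it does not replace the worst-case bound $\OO(1/\sqrt{nT})$ of~\cite{xie}.
\end{remark}

\begin{remark}
These results describe the limit of high accuracy. The lower-order term in \eqref{rounds} and the local work of Algorithm~\ref{alg} have constants exponential in $d$, and $\epsilon_0$ is very small. Both algorithms use knowledge of the graph and exact local arithmetic. We do not claim that they outperform CP-SGD at moderate accuracy.
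\end{remark}

\section{Examples}\label{sec:ex}
Let $b_i=b$ for all $i$. Then \eqref{lp} gives
\[
\rho^*=\frac b{1+\vartheta},\qquad\vartheta=\min_p\max_{\emptyset\ne B\ne\V}\frac{p(B^\circ)}{|\partial B|},
\]
where $p$ now ranges over probability vectors.

If some agent is heard by all others, as in a star or a complete graph, we put all mass on it and get $\rho^*=b$. On cycles, the uniform $p$ is optimal by symmetry and convexity, and single agents are the worst sets $B$. This gives $\rho^*=nb/(2n-2)$ for the directed cycle and $\rho^*=2nb/(3n-3)$ for the undirected cycle with $n\ge3$.

On a path with $n\ge4$, the sets $B^\circ$ of the two endpoints cover $\V$, so $\vartheta\ge1/2$. Equal masses on agents $2$ and $n-1$ attain this value, because a set with $|\partial B|=1$ contains an endpoint. Hence $\rho^*=2b/3$ for every length, although the spectral gap is of order $n^{-2}$.

The experiment in~\cite{xie} uses a six-cycle with the chords $\{1,4\}$ and $\{2,5\}$. The sets $\{3\}$ and $\{6\}$ have two boundary agents each, and their sets $B^\circ$ partition $\V$. Thus $\vartheta\ge1/4$, and the uniform $p$ attains this value. So $\rho^*=4b/5$. In the dimension $d=10$ used there, each halving of the distance to the solution costs asymptotically exactly $12.5$ bits per agent under Assumptions~\ref{as:smooth} and~\ref{as:tilt}.

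\section{Conclusion}\label{sec:con}
We proved a data-rate theorem for smooth nonconvex optimization over directed broadcast networks. After an arbitrarily small random perturbation, each binary digit of accuracy in the global minimizer costs $d/\rho^*$ rounds asymptotically, and this fails for gradients that are only H\"older continuous. Under the P--\L{} condition with a Lipschitz Hessian, the cost is $r/\rho^*$. The same constants govern the communication needed for linear speedup. It remains open to find the true order of the second term in \eqref{rounds} and to attain the limit with a simple gossip-type iteration.

\appendices
\section{Supporting Lemmas}\label{app:lem}
We use the linear multicast theorem~\cite{jaggi}. It states that if a finite acyclic network with integer capacities has minimum cut at least $h$ from a source to each of $n$ sinks, then a linear code over any finite field with more than $n$ elements delivers $h$ symbols to all sinks. The dissemination step below follows~\cite{courtade}.

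\begin{lemma}\label{lem:sum}
Suppose Assumption~\ref{as:graph} holds and $\rho\in(0,\rho^*)$. If each agent holds an integer in $[0,2^m)$, then all agents can learn the sum in $m/\rho+\OO(1)$ rounds.
\end{lemma}
\begin{proof}
Let $(\rho^*,p)$ be a rational optimal solution of \eqref{lp} with common denominator $q$, and put $c_i=b_i-\rho^*+p_i$. Then \eqref{lp} gives
\begin{align}\label{cut}
p(B)+c(\partial B)\ge\rho^*\qquad\text{for all nonempty }B .
\end{align}
Fix large integers $k$ and $w$. A symbol is a word of $w$ bits. We cut the inputs into digits of $w-\lceil\log n\rceil$ bits, so that a sum of $n$ digits fits in a symbol. It suffices to compute the sum at each digit position.

Consider a batch of $kq\rho^*$ positions. Assign $kqp_j$ of them to agent $j$, and add the digits there along a spanning tree directed towards $j$. In this phase agent $i$ sends $kq(\rho^*-p_i)$ symbols.

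Now fix a receiver $u$. Give each agent $j$ a supply $qp_j$, and allow a total flow $qc_i$ out of agent $i$. By \eqref{cut} and the max-flow min-cut theorem with vertex capacities, the whole supply can be routed to $u$ along $q\rho^*$ simple paths. Send $k$ symbols successively along each path. Then $u$ receives all digit sums within $k+n$ steps, and agent $i$ sends at most $qc_i$ symbols per step.

Unfold these steps into an acyclic network. It has a vertex for each agent and step, with storage edges of unlimited capacity. It also has a vertex for each broadcast, which is entered by an edge of capacity $qc_i$ and feeds the out-neighbors of $i$ at the next step. A source feeds agent $j$ with capacity $kqp_j$. The routing above shows that the minimum cut to every agent is $kq\rho^*$, so a single code over the field with $2^w$ elements serves all agents. The source edges are saturated, so their contents can be taken to be the digit sums.

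A batch thus takes a fixed number of steps, in which agent $i$ sends at most $(k+n)qb_i$ symbols in total. Divide time into frames of $(k+n)qw$ rounds. In each frame, start a new batch and advance every active batch by one step. After a fixed delay, the number of input bits processed per round is
\[
\rho^*\cdot\frac k{k+n}\cdot\frac{w-\lceil\log n\rceil}w,
\]
which exceeds $\rho$ for large $k$ and $w$.
\end{proof}

\begin{lemma}\label{lem:ops}
If $\|\bar u\|\le2\Gamma$, then $\Avg(u_i;\Gamma,h)$ is within $h/2$ of $\bar u$. The operation $\Test(v_i)$ always accepts if $\|\bar v\|_1\le1/32$, and it accepts with probability at most $1/2$ if $\|\bar v\|_\infty\ge1$.
\end{lemma}
\begin{proof}
Each coordinate of the sum of the rounded vectors has modulus at most $n(2\sqrt s\,\Gamma/h+1/2)<2^{m-1}$, so it is recovered exactly. Rounding changes each coordinate of the average by at most $h/(2\sqrt s)$.

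The number examined by the test equals $c^\top\bar v$ modulo $1$, up to an error of $1/64$. This gives the first claim about the test. Suppose $|\bar v_l|\ge1$, and condition on all coordinates of $c$ except $c_l$. Then $c^\top\bar v$ is uniform on an interval of length at least $1$, so its fractional part has density at most $2$. It is within $5/64$ of an integer with probability at most $20/64$.
\end{proof}

For $j\ge0$, let $t_j=8R\,2^{-j}$. We measure the nonlinearity of the gradient at scale $t_j$ by
\[
\beta_j(x)=\min_{H\in\R^{d\times d}}\ \max_{\|u\|\le1}\big\|t_j^{-1}\big(\nabla f(x+t_ju)-\nabla f(x)\big)-Hu\big\| .
\]
Part (i) of the next lemma quantifies the known principle that generic linear perturbations give quadratic growth; see, e.g.,~\cite{drusvyatskiy}. Part (ii) rests on a special case of Dorronsoro's theorem~\cite{dorronsoro}, whose standard Fourier proof we include.

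\begin{lemma}\label{lem:geo}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:tilt} hold. There is a constant $C_0$, depending only on $n,d,L,R,\tau,\delta$, such that the following hold together with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\B(0,3R)$;
\item[(ii)] $\sum_{j\ge0}\beta_j(x^*)^{d+2}\le C_0$, and $\nabla f$ is differentiable at $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates of $\bar a$ are independent, and each has density at most $n/\tau$.

\textbf{(i)} The function $\phi(v)=\max_{\|x\|\le3R}(v^\top x-f(x))$ is convex and $3R$-Lipschitz, and $\phi(\bar a)=-F^*$. Almost surely it is differentiable at $\bar a$, and then $x^*=\nabla\phi(\bar a)$. Along any line parallel to $e_l$, its right derivative is nondecreasing with total increase at most $6R$. By the one-dimensional Hardy--Littlewood maximal inequality, the points at which some difference quotient of this derivative exceeds $1/(d\mu)$ have total length at most $12Rd\mu$. Hence, except with probability $12d^2nR\mu/\tau\le\delta/2$,
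\[
\phi(\bar a+te_l)\le\phi(\bar a)+te_l^\top x^*+\frac{t^2}{2d\mu}\qquad\text{for all }l\text{ and }t\in\R .
\]
Convexity then gives, for all $u\in\R^d$,
\[
\phi(\bar a+u)\le\frac1d\sum_{l=1}^d\phi(\bar a+du_le_l)\le-F^*+u^\top x^*+\frac{\|u\|^2}{2\mu}.
\]
For $x\in\B(0,3R)$ we have $F(x)\ge u^\top x-\phi(\bar a+u)$. The choice $u=\mu(x-x^*)$ proves (i).

\textbf{(ii)} Since $\bar a=\nabla f(x^*)$ and $\nabla f$ is $L$-Lipschitz, every Borel set $A$ satisfies
\begin{align}\label{density}
\PP(x^*\in A)\le\PP(\bar a\in\nabla f(A))\le(nL/\tau)^d\operatorname{vol}(A).
\end{align}
By Rademacher's theorem, $\nabla f$ is therefore almost surely differentiable at $x^*$.

Define $\alpha_j(x)$ like $\beta_j(x)$, with the root mean square over the unit ball in place of the maximum. Let $g=\chi\cdot(\nabla f-\nabla f(0))$, where $\chi$ is a $1/R$-Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $\B(0,9R)$ and vanishes outside $\B(0,10R)$. Then $g$ is $11L$-Lipschitz. Let $g_j$ be obtained from $g$ by deleting the frequencies $\|\xi\|>1/t_j$. For fixed $\|u\|\le1$, the function
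\[
x\mapsto t_j^{-1}\big(g(x+t_ju)-g(x)\big)-Dg_j(x)u
\]
is obtained from $g$ by a Fourier multiplier. Its squared modulus is at most $t_j^2\|\xi\|^4/4$ if $t_j\|\xi\|\le1$, and at most $4/t_j^2$ otherwise. These bounds sum over $j$ to at most $6\|\xi\|^2$. Plancherel's theorem and averaging over $u$ give
\begin{align}\label{carleson}
\int_{\B(0,R)}\sum_{j\ge0}\alpha_j(x)^2\,dx\le6\int\|Dg\|_F^2\,dx\le6d(11L)^2\operatorname{vol}\B(0,10R).
\end{align}

Finally, fix $x$ and $j$, and let $H$ attain $\alpha_j(x)$. An orthogonal projection does not increase the mean square, so $\|H\|_F^2/(d+2)\le L^2$. The residual, as a function of $u$, thus vanishes at $0$ and is $L'$-Lipschitz with $L'=L(1+\sqrt{d+2})$. Its maximal norm $m$ lies in $[\beta_j(x),L']$, and its norm is at least $m/2$ on some ball of radius $m/(4L')$ inside the unit ball. Hence $\beta_j(x)^{d+2}\le4(4L')^d\alpha_j(x)^2$. Together with \eqref{density} and \eqref{carleson}, this bounds $\E\sum_j\beta_j(x^*)^{d+2}$ by a constant. Markov's inequality gives (ii) except with probability $\delta/2$.
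\end{proof}

\section{The proof of Theorem~\ref{th:upper}}\label{app:upper}
Let $\mathcal A$ be the event of Lemma~\ref{lem:geo}, and fix $a\in\mathcal A$. We choose $\epsilon_0$ so that $J$ is large in terms of the constants listed in the theorem. About $\Avg(u_i;\Gamma,h)$ we use only that its error is at most $h$ when $\|\bar u\|\le\Gamma$. The invariant $\|y-x^*\|\le\Gamma$ holds initially.

\textbf{(i)} \emph{A search step preserves the invariant.} The gradients in \eqref{search} are evaluated within $2\Gamma$ of $x^*$, so the average has modulus at most $2L\Gamma$. The value \eqref{search}, multiplied by $\Gamma$, is an approximate Riemann sum for $F(y+\Gamma z)-F(y)$. Its error is at most $L\Gamma^2/(2Q)+\mu\Gamma^2/64\le\mu\Gamma^2/32$. Some point of $y+\Gamma\mathcal Z$ is within $\theta\Gamma$ of $x^*$, so the selected point $y^+$ satisfies
\[
F(y^+)-F^*\le L\theta^2\Gamma^2/2+\mu\Gamma^2/16\le\mu\Gamma^2/8 .
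\]
As $y^+\in\B(0,3R)$, Lemma~\ref{lem:geo}(i) gives $\|y^+-x^*\|\le\Gamma/2$. The step takes $\OO(1)$ rounds.

\textbf{(ii)} \emph{A wrong attempt is rarely accepted.} Suppose the invariant holds, the tests are run, and $\|y_K-x^*\|>2^{-J}\Gamma$. Since $\|y_K-x^*\|\le3\Gamma$, we can write $x^*=y_K+tu$ with $t$ from the list in \eqref{testvec} and $1/2<\|u\|\le1$. Choose $z\in\mathcal Z$ with $\|z-u\|\le\theta\le1/32$. Then
\[
\|t^{-1}\nabla F(y_K+tz)\|\le L\theta=\frac\mu{32},\qquad\|\hat Hz\|\ge\frac\mu2\cdot\frac{15}{32}.
\]
The corresponding block of $\bar v$ has norm at least $13\sqrt d/8$, so $\|\bar v\|_\infty\ge13/8$. By Lemma~\ref{lem:ops}, all tests accept with probability at most $\ell^{-2}$. There are at most $\ell$ epochs, so the invariant holds throughout with probability at least $1-1/\ell$. We assume this from now on. The final radius is at most $\epsilon$, and smoothness gives the bound on $F(y)-F^*$.

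\textbf{(iii)} \emph{The gradient is nearly linear in most epochs.} Epoch $e$ starts with $8\Gamma=t_{eJ}$. Call it \emph{flat} if $\beta_j(x^*)\le J^{-3}$ for all $eJ\le j\le(e+2)J$. Each $j$ concerns at most three epochs. By Lemma~\ref{lem:geo}(ii), at most $3C_0J^{3d+6}$ epochs are not flat.

Consider a flat epoch, let $H_j$ attain $\beta_j(x^*)$, and put $H=H_{eJ}$. Comparing two consecutive approximations on the smaller ball gives $\|H_j-H_{j+1}\|\le2\beta_j(x^*)+\beta_{j+1}(x^*)$. Hence $\|H_j-H\|\le6J^{-2}$ in the above range of $j$. Moreover,
\[
t_{(e+2)J}=8\cdot4^{-J}\Gamma\le2^{-J}J^{-3}\Gamma\le\Gamma_K\le2^{-J}J^{-2}\Gamma .
\]
For $t\in[\Gamma_K,8\Gamma]$ we may therefore use the scale with $t\le t_j<2t$. Since $\nabla F(x)=\nabla f(x)-\nabla f(x^*)$, this yields
\begin{align}\label{flat}
\|\nabla F(x)-H(x-x^*)\|\le8J^{-2}t\qquad\text{for }x\in\B(x^*,t),\quad\Gamma_K\le t\le8\Gamma .
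\end{align}

\textbf{(iv)} \emph{The attempt is accepted in a flat epoch.} From \eqref{flat} we get $\|H\|\le L+1$ and $\|\hat H-H\|=\OO(J^{-2})$. For a unit vector $u$, Lemma~\ref{lem:geo}(i) and integration of \eqref{flat} give
\[
\tfrac12\mu\Gamma^2\le F(x^*+\Gamma u)-F^*\le\tfrac12\Gamma^2u^\top Hu+8J^{-2}\Gamma^2 .
\]
Thus $\sigma_{\min}(H)\ge\mu-16J^{-2}$, and $\sigma_{\min}(\hat H)\ge\mu/2$.

Suppose $\|y_k-x^*\|\le\Gamma_k$, and let $\hat g_k$ be the vector returned by $\Avg$ in \eqref{newton}. Since $\|\nabla F(y_k)\|\le L\Gamma_k$, we have
\[
\|y_{k+1}-x^*\|\le\frac2\mu\|\hat H(y_k-x^*)-\hat g_k\|\le\OO(J^{-2})\Gamma_k+\frac{\Gamma_{k+1}}2\le\Gamma_{k+1}.
\]
By induction $\|y_K-x^*\|\le\Gamma_K$, so $\|y_K-y\|\le2\Gamma$ and the tests are run. Each point $y_K+tz$ in \eqref{testvec} lies in $\B(x^*,2t)$. Hence
\[
\|t^{-1}\nabla F(y_K+tz)-\hat Hz\|\le16J^{-2}+\|H\|\Gamma_K/t+\|H-\hat H\|=\OO(J^{-2}).
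\]
The vector $\bar v$ has $\OO(J)$ entries, so $\|\bar v\|_1=\OO(1/J)$ and every test accepts.

\textbf{(v)} \emph{Number of rounds.} In any epoch, $\Jac$ and the tests take $\OO(\log\ell)$ rounds, and the Newton steps take $K((d/\rho)\log J+\OO(1))$ rounds. Their sum is $(d/\rho)J+\OO(J/\log J)$. Search steps occur only in epochs that are not flat, and they take $\OO(J^{3d+7})=\OO(\ell/J)$ rounds altogether. Summing over the $\lceil\ell/J\rceil$ epochs gives \eqref{rounds}.\hfill$\square$

\section{The proofs of Theorem~\ref{th:lower} and Proposition~\ref{prop}}\label{app:lower}

\subsection{The proof of Theorem~\ref{th:lower}}
We combine the rectangle property of protocols~\cite{kushilevitz} with a change of measure in the style of~\cite{polyanskiy}. Fix the seed at a value for which the success probability is at least $q$. Let $\omega_i$ consist of $a_i$ and the private randomness of agent $i$. Keeping only the first $s$ coordinates, define points of the torus $(\R/\mathbb Z)^s$ by
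\[
S=\tau^{-1}\sum_ia_i,\qquad\hat S_i=n\tau^{-1}\nabla f(x_i).
\]
Then $S$ is uniform. On success, every $\hat S_i$ is within $\epsilon'=n\epsilon/\tau$ of $S$ in the maximum metric. Put
\[
\lambda=\log\frac{2^n+3n}q,\qquad W=s\log\frac1{6\epsilon'}-2\lambda .
\]
We must show that $W\le\rho^*(N+n\lambda)$, so we may assume $W>0$.

\textbf{(i)} List the messages by round and then by sender as $\Pi=(m_1,\dots,m_{nN})$. Let $I_i$ be the set of positions of agent $i$. For a string $w$ of messages, let $\Omega_i(w)$ be the set of $\omega_i$ for which agent $i$ sends its messages in $w$ when it receives those of its in-neighbors in $w$. The transcript begins with $w$ if and only if $\omega_i\in\Omega_i(w)$ for all $i$. Hence the $\omega_i$ are independent given $\Pi$. Also, for $l\in I_i$, the law of $m_l$ given the earlier messages is
\[
P_l=\PP(\Omega_i(w_{\le l}))/\PP(\Omega_i(w_{<l})),
\]
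which involves only messages that agent $i$ sends or receives. Let $P_l^S$ be the law of $m_l$ given the earlier messages and $S$. Undefined conditional laws are taken to be uniform. At the realized $(S,\Pi)$, set
\[
\iota_i=-\sum_{l\in I_i}\log P_l,\qquad\pi_i=\sum_{l\in I_i}\log\frac{P_l^S}{P_l}.
\]
By Bayes' rule, $2^{\pi(\V)}$ is the density of $S$ given $\Pi$. Given $\Pi$, the summand $a_i/\tau$ is independent of the others and has density at most $1/\PP(\Omega_i(\Pi))=2^{\iota_i}$. Therefore, almost surely,
\begin{align}\label{c1}
\pi(\V)\le\iota_i\qquad\text{for all }i .
\end{align}

\textbf{(ii)} If $\Lambda$ is the logarithm of the ratio of the densities of two laws $\PP$ and $\QQ$, then every event $A$ and number $t$ satisfy
\begin{align}\label{com}
\PP(A\cap\{\Lambda<t\})\le2^t\,\QQ(A).
\end{align}
The true law draws $S$ uniformly and then each $m_l$ from $P_l^S$. Replacing $P_l^S$ by $P_l$ for $l\in I_i$ gives $\Lambda=\pi_i$. In the law of $\Pi$ alone, replacing $P_l$ by the uniform law for $l\in I_i$ gives $\Lambda=Nb_i-\iota_i$. So each of the $2n$ inequalities
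\begin{align}\label{c2}
\pi_i\ge-\lambda,\qquad\iota_i\le Nb_i+\lambda
\end{align}
fails with probability at most $2^{-\lambda}$.

\textbf{(iii)} For an agent $u$, let $\mathcal L_u$ be the set of points whose ball of radius $3\epsilon'$ has mass at least $2^{-\lambda}$ under the law of $\hat S_u$ given $\Pi$. This set depends only on the messages that $u$ sends or receives; we let it be empty when $\Omega_u$ is null. By Fubini's theorem,
\[
\operatorname{vol}(\mathcal L_u)\le2^\lambda(6\epsilon')^s=2^{-W-\lambda}.
\]
Fix $u'\ne u$. If the algorithm succeeds and $S\notin\mathcal L_u$, then $\hat S_u$ lies in the ball of radius $2\epsilon'$ around $\hat S_{u'}$, and this ball has mass less than $2^{-\lambda}$. Since $\hat S_u$ and $\hat S_{u'}$ are independent given $\Pi$, this happens with probability at most $2^{-\lambda}$.

\textbf{(iv)} Fix a nonempty set $B$ and an agent $u\in B$. Define $\QQ$ by drawing $S$ uniformly, and then using $P_l$ for senders in $B$, the uniform law for senders in $\partial B$, and $P_l^S$ for senders in $B^\circ$. The laws used in $B\cup\partial B$ involve only messages of $B\cup\partial B$. Under $\QQ$, these messages, and hence $\mathcal L_u$, are therefore independent of $S$. Thus $\QQ(S\in\mathcal L_u)\le2^{-W-\lambda}$. By \eqref{com}, except with probability $2^{-\lambda}$, the event $S\in\mathcal L_u$ implies
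\begin{align}\label{c3}
\Lambda=\pi(B\cup\partial B)+\sum_{i\in\partial B}(Nb_i-\iota_i)\ge W .
\end{align}

\textbf{(v)} The exceptional events in (ii)--(iv) have total probability at most $(3n+2^n-1)2^{-\lambda}<q$. So there is an outcome at which \eqref{c1}, \eqref{c2}, and \eqref{c3} hold for all $i$ and $B$. The case $B=\V$ gives $W\le\pi(\V)\le Nb_i+\lambda$. For $B\ne\V$ we have $|\partial B|\ge1$, so \eqref{c1} and \eqref{c3} give
\[
\pi(B^\circ)\le\pi(\V)-W+\sum_{i\in\partial B}\big(Nb_i-\pi(\V)\big)\le\sum_{i\in\partial B}(Nb_i-W).
\]
Let $N'=N+n\lambda$ and $p_i=W(\pi_i+\lambda)/(\pi(\V)+n\lambda)$. Then $0\le p_i\le\pi_i+\lambda$ and $p(\V)=W\le N'b_i$. Since $b_i\ge1$, we also get $p(B^\circ)\le\sum_{i\in\partial B}(N'b_i-W)$. Hence $(W/N',p/N')$ satisfies \eqref{lp}, and $W\le\rho^*N'$.\hfill$\square$

\subsection{The proof of Proposition~\ref{prop}}
Deciding with probability $2/3$ whether two privately held sets $X_1,X_2\subseteq\{0,\dots,m-1\}$ intersect requires $\Omega(m)$ bits, even with a common seed~\cite{razborov}. Let $\psi$ be smooth and supported in $[-1/4,1/4]$, with $0\le\psi\le\psi(0)=1$. Put $h=8\epsilon$ and
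\[
f_i(x)=\Phi(x)-2h^{1+\alpha}\sum_{k\in\mathbb Z:\ k\bmod m\,\in X_i}\psi(x/h-k).
\]
The derivative of the second term is $\alpha$-H\"older with an absolute constant. For the first claim, take $\alpha=1$, $\Phi(x)=\frac12\operatorname{dist}(x,[0,1])^2$, and $m=\lfloor1/h\rfloor$. For the second, take $\Phi(x)=x^2/2$ and $m=\lfloor h^{-(1-\alpha)/2}\rfloor$, and let the agents draw the $a_i$ themselves. For small $h$, all minimizers lie in $[-3,3]$.

In both cases, $\Phi(x)-\bar ax$ stays within $h^{1+\alpha}/2$ of its minimum on an interval of length $mh$. In $F$, a well present in both costs has depth $2h^{1+\alpha}$, and any other well has depth $h^{1+\alpha}$. So if the sets intersect, every global minimizer is within $h/4$ of a point $kh$ with $k\bmod m\in X_1\cap X_2$. Agent $1$ finds $k$ by rounding $x_1/h$, and the agents check this element with $\OO(\log m)$ further bits. The algorithm therefore needs $\Omega(m)$ rounds.\hfill$\square$

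\section{The proof of Theorem~\ref{th:pl}}\label{app:pl}
The P--\L{} condition implies that every $x$ is within $\|\nabla F(x)\|/\nu$ of a minimizer~\cite[Theorem~2]{karimi}. Expanding the P--\L{} inequality at a minimizer along an eigenvector of the Hessian shows that each eigenvalue is either $0$ or at least $\nu$; see also~\cite{rebjock}.

\textbf{(i)} Suppose $F(z_k)-F^*\le\Delta_k$. Then $\|\nabla F(z_k)\|^2\le2L\Delta_k$, so the error of $\Avg$ in \eqref{gd} is at most $\sqrt{\nu\Delta_k}$. Smoothness and the P--\L{} inequality give
\[
F(z_{k+1})-F^*\le F(z_k)-F^*-\frac{\|\nabla F(z_k)\|^2}{2L}+\frac{\nu\Delta_k}{2L}\le\Delta_{k+1}.
\]
Hence $\|\nabla F(y_0)\|\le\Gamma$. Computing $y_0$ and $\hat H$ takes $\OO(M)$ rounds.

\textbf{(ii)} Consider a step $y^+=y-\hat H^+U\hat g$, and let $\varepsilon_g=\|\hat g-U^\top\nabla F(y)\|$. Since $\hat H\hat H^+=UU^\top$,
\begin{align}\label{ident}
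\nabla F(y^+)=(I-UU^\top)\nabla F(y)+U\big(U^\top\nabla F(y)-\hat g\big)+\big[\nabla F(y^+)-\nabla F(y)-\hat H(y^+-y)\big].
\end{align}
Suppose $\|\nabla^2F-\hat H\|\le\omega_0<\nu/2$ on a ball that contains $y$, $y^+$, and a minimizer $x^*$ nearest to $y$. The singular values of $\hat H$ are within $\omega_0$ of those of $\nabla^2F(x^*)$. So $U$ has at most $r$ columns, and $\|(I-UU^\top)\hat H\|\le\omega_0$. The first term of \eqref{ident} then has norm at most $2\omega_0\|y-x^*\|\le2\omega_0\|\nabla F(y)\|/\nu$. The last has norm at most $\omega_0\|y^+-y\|\le2\omega_0(\|\nabla F(y)\|+\varepsilon_g)/\nu$. With $\omega=4\omega_0/\nu$, we obtain
\begin{align}\label{step}
\|\nabla F(y^+)\|\le\omega\|\nabla F(y)\|+(1+\omega)\varepsilon_g .
\end{align}

\textbf{(iii)} On $\B(y_0,9\Gamma/\nu)$, the Lipschitz continuity of the Hessian allows $\omega_0=\OO(\Gamma)=\OO(4^{-M})$. As long as $\|\nabla F(y_k)\|\le\Gamma_k$, the steps have length at most $4\Gamma_k/\nu$. The iterates and their nearest minimizers then stay in this ball, and \eqref{step} gives
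\[
\|\nabla F(y_{k+1})\|\le\OO(4^{-M})\Gamma_k+(1+\omega)\Gamma_{k+1}/2\le\Gamma_{k+1}
\]
for large $M$. There are at most $\lceil\ell/M\rceil$ steps, and each takes at most $rM/\rho+\OO(1)$ rounds. This proves the upper bound.

\textbf{(iv)} For the converse, apply Theorem~\ref{th:lower} with $s=r$, $f_i(x)=\frac\nu2\sum_{l\le r}(e_l^\top x)^2$, and $\tau^2=2\nu\Delta/r$. For every $a$, the functions $F_i$, regarded as unperturbed costs, satisfy Assumptions~\ref{as:smooth} and~\ref{as:pl}.\hfill$\square$

\section{The proof of Theorem~\ref{th:noise}}\label{app:noise}
We refine a rough solution by Newton steps with fresh samples, as in one-step estimation~\cite{vaart}. In this appendix, $\ell=\log(1/\eta)$. Since $T\ge\sigma^2/(n\eta^2)$, rounding the batch sizes below has no asymptotic effect. If every agent averages $T'$ fresh samples at a common point, the error $w$ of the network average satisfies, conditionally on the past,
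\begin{align}\label{mse}
\E\|w\|^2\le\zeta^2+\sigma^2/(nT').
\end{align}

\textbf{(i)} Run CVN or CVN-PL with $\epsilon=\eta2^{\ell^{2/3}}$, stopping it if it exceeds its bound on the number of rounds. Call the output $y_0$, put $\Gamma=\max\{1,L\}\epsilon$, and compute $\hat H=\Jac(y_0,\Gamma,1/\ell)$. This phase evaluates gradients at $\OO(\ell)$ points. We use $\lfloor\gamma T/\ell^2\rfloor$ samples at each, and hence at most $\gamma T$ in total. By \eqref{mse} and Markov's inequality, all errors are at most $\ell^2\eta$ with probability $1-\OO(1/\ell)$.

Every radius in this phase is at least $\epsilon2^{-\OO(\sqrt\ell)}$, and every relative precision is at least $2^{-\OO(\sqrt\ell)}$. The errors thus move the average in each call of $\Avg$ by at most $h/2$, and they move each test vector $\bar v$ by $o(1)$ in the $1$-norm. By Lemma~\ref{lem:ops} and the margins in Appendix~\ref{app:upper}(ii) and (iv), the earlier proofs still apply. With probability $1-o(1)$, we get $\|\nabla F(y_0)\|\le\Gamma$ in $(1+o(1))s\ell/\rho$ rounds, and for CVN also $\|y_0-x^*\|\le\epsilon$.

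\textbf{(ii)} Form $U$ and $\hat H^+$ from this $\hat H$, with the threshold $\mu/2$ in the setting of Theorem~\ref{th:upper} and $\nu/2$ otherwise. We claim that \eqref{step} holds within a distance $\OO(\Gamma)$ of $y_0$, with a deterministic $\omega=o(1)$. Under Assumption~\ref{as:pl}, this is Appendix~\ref{app:pl}(ii) with $\omega_0=\OO(1/\ell)$.

In the other setting, Lemma~\ref{lem:geo} shows that $\nabla F$ has a derivative $H$ at $x^*$ with $\sigma_{\min}(H)\ge\mu$. Hence $\|\hat H-H\|=o(1)$ and $UU^\top=I$. Near $x^*$ we have $\|y-x^*\|\le2\|\nabla F(y)\|/\mu$, and the last term of \eqref{ident} is $o(\|y-x^*\|+\|y^+-y\|)$. This proves the claim.

\textbf{(iii)} Perform $K'=\lceil2\ell^{2/3}\rceil$ steps \eqref{newtonpl}, now with $\Gamma_k=\max\{\Gamma2^{-k},\ell^2\eta\}$ and $h_k=\Gamma_k/\ell^3$. They take $\OO(K'\log\ell)=o(\ell)$ rounds. Use $\lfloor(1-2\gamma)T\rfloor$ samples in the last step and $\lfloor\gamma T/(2m^2)\rfloor$ samples in step $K'-1-m$ for $m\ge1$. The total over both phases is at most $T$.

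Let $w_k$ be the sampling error in step $k$. By \eqref{mse},
\[
\E\|w_{K'-1}\|^2\le\frac{(1+o(1))\eta^2}{1-2\gamma},\qquad\E\|w_{K'-1-m}\|^2=\OO(m^2\eta^2)\quad(m\ge1).
\]
Let $E$ be the event that phase (i) succeeds and $\|w_k\|\le\ell^2\eta/8$ for all $k$. Markov's inequality gives $\PP(E)\to1$. On $E$, Lemma~\ref{lem:ops} and \eqref{step} show by induction that $\|\nabla F(y_k)\|\le\Gamma_k$ and that $\varepsilon_g\le\|w_k\|+h_k$ in step $k$. The iterates stay within $\OO(\sum_k\Gamma_k)=\OO(\Gamma)$ of $y_0$. Unrolling \eqref{step} gives, on $E$,
\[
\|\nabla F(y_{K'})\|\le\omega^{K'}\Gamma+(1+\omega)\sum_{m=0}^{K'-1}\omega^m\big(\|w_{K'-1-m}\|+h_{K'-1-m}\big).
\]
Here $\omega^{K'}\Gamma=o(\eta)$ and $h_{K'-1-m}\le2^m\eta/\ell$. By Minkowski's inequality, all terms other than $\|w_{K'-1}\|$ together have root mean square $o(\eta)$. This proves \eqref{noise} for $y=y_{K'}$.\hfill$\square$

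\end{document}
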